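# A Sharp Cardioid Bound for the Solution Selected by a Modified Extragradient Method at the Limiting Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified extragradient method of Yao, Noor, and Liou for a solvable $\alpha$-inverse-strongly monotone variational inequality at the step size $2\alpha$, which their theorem excludes. Under their three conditions on the weights, the iterates converge strongly to a cycle of period at most two. Its midpoint is a solution, but need not be the minimum-norm solution $z$. The possible midpoints fill exactly half of a solid cardioid with cusp at $z$, and the largest possible norm is $(2/\sqrt3)\|z\|$. For arbitrary vanishing, nonsummable weights, the projections of the iterates onto the solution set approach the same region, provided that the iterates are relatively compact. This covers Halpern's iteration in finite dimensions. An infinite-dimensional example shows that the bound can fail when both the third condition and compactness are dropped.

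## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space, $C\subset H$ is closed and convex, and $A:C\to H$ is $\alpha$-inverse-strongly monotone:
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$
We assume that the solution set
$$\Omega=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}$$
is nonempty, and write $z=P_\Omega0$ for its element of minimum norm. For $0<\lambda\le2\alpha$, the mappings
$$S=I-\lambda A,\qquad T=P_CS$$
are nonexpansive, and $\operatorname{Fix}T=\Omega$.

Noor's modified extragradient method [2] applies $T$ twice per iteration. Yao, Noor, and Liou [1] inserted a shrinkage factor into the first of the two steps.

**Algorithm 1.1.** Given $x_0\in C$ and $\{\alpha_n\}\subset(0,1)$, compute
$$y_n=P_C[(1-\alpha_n)Sx_n],\qquad x_{n+1}=Ty_n.$$

They proved that $x_n\to z$ when $\lambda<2\alpha$ and
$$\text{(C1) }\alpha_n\to0,\qquad\text{(C2) }\sum_n\alpha_n=\infty,\qquad\text{(C3) }\alpha_{n+1}/\alpha_n\to1.$$
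If both steps were shrunk by the same factor, the endpoint $\lambda=2\alpha$ would cause no difficulty. Shrinking only every second step, however, can resonate with an oscillation of period two.

**Example 1.2.** Let $C\subset\mathbb R^2$ be the triangle with vertices $(1,2\sqrt2)$, $(2,\sqrt2)$, $(2,3\sqrt2)$. Take $A(\xi,\eta)=(0,\eta-2\sqrt2)$, $\alpha=1$, and $\lambda=2$. Then $T$ reflects $C$ in its axis, $\Omega=[1,2]\times\{2\sqrt2\}$, and $\|z\|=3$. By Theorem 3.1 below, $y_n\to(2,\sqrt2)$ and $x_n\to(2,3\sqrt2)$. The midpoints converge to $(2,2\sqrt2)$, the solution of *largest* norm.

We ask how far the selected solution can be from $z$. The question also makes sense when the shrinkage is placed arbitrarily.

**Algorithm 1.3.** Given $v_0\in C$ and $\{\beta_k\}\subset[0,1)$, compute
$$v_{k+1}=P_C[(1-\beta_k)Sv_k].$$

Algorithm 1.1 is the case $\beta_{2n}=\alpha_n$, $\beta_{2n+1}=0$. At $\lambda=2\alpha$, every nonexpansive mapping occurs as $S$. After a translation, Algorithm 1.3 therefore contains Halpern's iteration [3].

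Halpern showed that (C1) and (C2) are necessary for convergence in general. They are sufficient together with a regularity condition such as (C3), by Wittmann [4] and Xu [5]. They are also sufficient for averaged mappings, by Chidume and Chidume [6] and Suzuki [7]. For general nonexpansive mappings they are not sufficient; see Suzuki [8]. Recent work such as [9, 10] studies residuals and rates of metastability. When the iteration fails to select $z$, we know of no earlier bound beyond the elementary estimate $\limsup\|P_\Omega v_k\|\le2\|z\|$.

The answer involves the set
$$\Gamma(z)=\bigl\{z+re:\ \|e\|=1,\ \langle z,e\rangle\ge0,\ 0\le2r\le\|z\|-\langle z,e\rangle\bigr\}.$$
In polar coordinates about $z$, this is the half $\theta\le\pi/2$ of the solid cardioid $r\le\frac12\|z\|(1-\cos\theta)$. For $s\in\Gamma(z)$ we have
$$\|s\|^2\le\Bigl[\tfrac43-\tfrac34\bigl(\cos\theta-\tfrac13\bigr)^2\Bigr]\|z\|^2 .$$
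Hence
$$\|s\|\le\frac2{\sqrt3}\|z\|,\qquad\|s-z\|\le\frac12\|z\|,\tag{1.1}$$
and each bound is attained in $\Gamma(z)$ when $\dim H\ge2$.

In this paper we prove the following.

1. Under (C1)–(C3), with one shrinkage in every $m$ steps, the iterates converge to a cycle whose mean is a solution in $\Gamma(z)$. For each $m\ge2$, every point of $\Gamma(z)$ occurs (Theorems 3.1 and 3.2).
2. Under (C1) and (C2) alone, $P_\Omega v_k$ approaches $\Gamma(z)$ whenever $\{v_k\}$ is relatively compact (Theorem 3.3).
3. With neither (C3) nor compactness, Algorithm 1.1 can exceed the factor $2/\sqrt3$ (Theorem 3.4).

The convergence to a cycle follows the standard argument of [1, 5], applied to $T^m$. The new results are the region $\Gamma(z)$, its validity for irregular weights, and its failure in infinite dimensions. We use two classical ideas: nonexpansive dynamics are isometric on compact limit sets [11], and means of orbits produce fixed points [12]. The last construction turns a vector by many projections through small angles, as in Hundal [13], and uses successive periodic perturbations in the manner of Anosov and Katok [14].

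## 2. Preliminaries

We use the following facts; see [15] for (i)–(iii). Here $D$ is nonempty, closed, and convex.

(i) A point $p\in D$ equals $P_Dx$ if and only if $\langle x-p,y-p\rangle\le0$ for all $y\in D$.

(ii) $\|P_Dx-P_Dy\|^2+\|(I-P_D)x-(I-P_D)y\|^2\le\|x-y\|^2$. Equivalently, $\|P_Dx-P_Dy\|^2\le\langle x-y,P_Dx-P_Dy\rangle$.

(iii) If $F:D\to D$ is nonexpansive, then $\operatorname{Fix}F$ is closed and convex. It contains every weak cluster point of a sequence with $x_n-Fx_n\to0$.

(iv) A nonexpansive mapping of a compact metric space onto itself is an isometry [16, Section 1.6].

**Lemma 2.1** (see [5]). *Suppose that $a_k\ge0$ and $a_{k+1}\le(1-\gamma_k)a_k+\gamma_k\delta_k+\varepsilon_k$, where $\gamma_k\in[0,1]$, $\sum\gamma_k=\infty$, $\limsup\delta_k\le0$, and $\sum|\varepsilon_k|<\infty$. Then $a_k\to0$.*

By (i), $z=P_C[\beta z+(1-\beta)Sz]$ for $\beta\in[0,1]$. Algorithm 1.3 therefore satisfies
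$$\|v_{k+1}-z\|\le\beta_k\|z\|+(1-\beta_k)\|v_k-z\|.\tag{2.1}$$
So $\{v_k\}$ is bounded, and with $M=\sup_k\|Sv_k\|$ we have
$$\|v_{k+1}-Tv_k\|\le M\beta_k.\tag{2.2}$$

Call a closed convex set $K$ a *core* if $\Omega\subset K\subset C$, $T(K)=K$, and $T$ is an isometry on $K$. Write $M_\ell w=\ell^{-1}\sum_{i=0}^{\ell-1}T^iw$.

**Lemma 2.2.** *Suppose that $\Omega\subset X\subset C$, $T(X)=X$, and $T$ is an isometry on $X$. Then $K=\overline{\operatorname{conv}}\,X$ is a core, and $T$ is affine on $K$. For $w\in K$, $y,y'\in\Omega$, and $\ell\ge1$,*
$$\langle Tw-w,y-y'\rangle=0,\qquad P_\Omega M_\ell w=P_\Omega w.\tag{2.3}$$

*Proof.* Let $\bar x=\sum t_ix_i$ be a convex combination of points of $X$. Then
$$\begin{aligned}\Bigl\|T\bar x-\sum t_iTx_i\Bigr\|^2&=\sum t_i\|T\bar x-Tx_i\|^2-\sum_{i<j}t_it_j\|Tx_i-Tx_j\|^2\\&\le\sum t_i\|\bar x-x_i\|^2-\sum_{i<j}t_it_j\|x_i-x_j\|^2=0.\end{aligned}$$
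Thus $T$ is affine on $\operatorname{conv}X$ and maps this set onto itself. It is isometric there, because $\|\sum c_ix_i\|^2=-\sum_{i<j}c_ic_j\|x_i-x_j\|^2$ whenever $\sum c_i=0$. These properties pass to the closure.

Subtracting the equalities $\|Tw-y\|^2=\|w-y\|^2$ and $\|Tw-y'\|^2=\|w-y'\|^2$ gives the first part of (2.3). Hence $M_\ell w-w$ is orthogonal to $\Omega-\Omega$, and the second part follows from (ii). ∎

Let $B=\{b:\langle b,z-b\rangle\ge0\}$, the ball with diameter $[0,z]$. Let $W$ be the set of all $w\in H$ such that
$$\langle w-z,e\rangle\le\tfrac12\bigl(\|z\|-\langle z,e\rangle\bigr)\quad\text{whenever }e=\frac{y-z}{\|y-z\|},\ y\in\Omega\setminus\{z\}.$$

**Lemma 2.3.** *The set $W$ is convex and contains $B$. For every core $K$ we have $T(W\cap K)\subset W$. Moreover, $P_\Omega(W)\subset\Gamma(z)$.*

*Proof.* Convexity is clear. The ball $B$ has center $z/2$ and radius $\|z\|/2$, which gives $B\subset W$. The invariance follows from (2.3).

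Let $w\in W$ and $s=P_\Omega w\ne z$, and put $e=(s-z)/\|s-z\|$. Applying (i) to $z=P_\Omega0$ and to $s=P_\Omega w$ gives $\langle z,e\rangle\ge0$ and $\|s-z\|\le\langle w-z,e\rangle$. So $s\in\Gamma(z)$. ∎

The next lemma compares Algorithm 1.3 with a recursion inside a core. In that recursion, projecting onto the core amounts to moving the anchor within $B$.

**Lemma 2.4.** *Let $K$ be a core, let $w_0\in K$, and define*
$$w_{k+1}=P_K[(1-\beta_k)Tw_k].\tag{2.4}$$
*Then $w_{k+1}=(1-\beta_k)Tw_k+\beta_kb_k$, where*
$$b_k\in B,\qquad\langle b_k,y-w_{k+1}\rangle\ge0\quad(y\in K).\tag{2.5}$$
*Furthermore,*
$$\|v_{k+1}-w_{k+1}\|^2\le(1-\beta_k)\|v_k-w_k\|^2+2\beta_k\langle b_k,w_{k+1}-v_{k+1}\rangle.\tag{2.6}$$

*Proof.* If $\beta_k=0$, take $b_k=0$. Otherwise the stated equation defines $b_k$, and the inequality in (2.5) is (i). Choosing $y=(1-\beta_k)Tw_k+\beta_kz\in K$ in it gives $\langle b_k,z-b_k\rangle\ge0$, so $b_k\in B$.

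Since $S$ is nonexpansive and $P_CS$ is isometric on $K$, fact (ii) shows that $h=Sw-Tw$ does not depend on $w\in K$. As $T(K)=K$, fact (i) gives $\langle h,x-y\rangle\le0$ for all $x\in C$ and $y\in K$.

Put $d=v_{k+1}-w_{k+1}$. Then $\langle h,d\rangle\le0$, and (i) applied to $v_{k+1}$ yields
$$\begin{aligned}\|d\|^2&\le\langle(1-\beta_k)Sv_k-w_{k+1},d\rangle\\&=(1-\beta_k)\langle Sv_k-Sw_k+h,d\rangle-\beta_k\langle b_k,d\rangle\\&\le\tfrac12(1-\beta_k)\bigl(\|v_k-w_k\|^2+\|d\|^2\bigr)-\beta_k\langle b_k,d\rangle.\end{aligned}$$
This implies (2.6). ∎

## 3. Main Results

We begin with one shrinkage in every $m$ steps. Algorithm 1.1 is the case $m=2$.

**Theorem 3.1.** *Let $0<\lambda\le2\alpha$ and $m\ge1$, and let $\{\alpha_n\}\subset(0,1)$ satisfy (C1)–(C3). In Algorithm 1.3, take $\beta_{mn}=\alpha_n$ and all other weights zero. Let $p$ be the minimum-norm element of $\operatorname{Fix}T^m$. Then $v_{mn+1+i}\to T^ip$ strongly for $0\le i<m$, and*
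$$\frac1m\sum_{i=1}^mv_{mn+i}\longrightarrow s=P_\Omega p\in\Gamma(z).$$
*In particular, for Algorithm 1.1 the midpoints $(x_n+y_n)/2$ converge strongly to a solution satisfying (1.1).*

*Proof.* The set $K=\operatorname{Fix}T^m$ is closed and convex, contains $\Omega$, and satisfies $T(K)=K$. For $x,y\in K$,
$$\|x-y\|=\|T^mx-T^my\|\le\|Tx-Ty\|\le\|x-y\|.$$
So $K$ is a core.

Put $y_n=v_{mn+1}$. Then $y_{n+1}=P_C[(1-\alpha_{n+1})ST^{m-1}y_n]$, and hence
$$\|y_{n+1}-y_n\|\le(1-\alpha_{n+1})\|y_n-y_{n-1}\|+M|\alpha_{n+1}-\alpha_n|.$$
Lemma 2.1 and (2.2) give $y_n-T^my_n\to0$. By (iii), the weak cluster points of $\{y_n\}$ lie in $K$. Since $p=P_K0$, it follows that $\limsup\langle p,p-y_n\rangle\le0$.

Start (2.4) at $w_0=T^{m-1}p$. Because $P_K[(1-\alpha_n)p]=p$, we have $w_{mn+1}=b_{mn}=p$ for all $n$. Applying (2.6) over $m$ consecutive steps gives
$$\|y_{n+1}-p\|^2\le(1-\alpha_{n+1})\|y_n-p\|^2+2\alpha_{n+1}\langle p,p-y_{n+1}\rangle.$$
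Thus $y_n\to p$, and $v_{mn+1+i}=T^iy_n\to T^ip$.

As $T$ is affine on $K$, the mean $M_mp$ is a fixed point of $T$. By (2.3), it equals $P_\Omega p$. Finally, $p\in B$ by (2.5), so $P_\Omega p\in\Gamma(z)$ by Lemma 2.3. ∎

No smaller region is possible.

**Theorem 3.2.** *Let $m\ge2$, $z\in\mathbb R^3$, and $s\in\Gamma(z)$. There is a problem in $\mathbb R^3$, with $A$ affine and $\lambda=2\alpha$, whose minimum-norm solution is $z$ and for which the limit of the means in Theorem 3.1 is $s$. For $m=2$, the same holds in $\mathbb R^2$ with $A$ the gradient of a convex quadratic function.*

*Proof.* If $s=z$, take $C=\{z\}$ and $A=0$. Otherwise write $s=z+re$, with $r>0$, $\|e\|=1$, and $\langle z,e\rangle=\|z\|\cos\theta$. Here $0<\theta\le\pi/2$.

Let $U$ be the rotation through $2\pi/m$ about the line $L=z+\mathbb Re$, and set $A=(I-U)/(2\alpha)$. Let $C$ be the solid circular cone with vertex $z$, axis direction $e$, and half-angle
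$$\psi\in[(\pi-\theta)/2,\ \pi/2).$$
Then $T=U$ on $C$, $\operatorname{Fix}T^m=C$, and $\Omega=z+[0,\infty)e$. Since $\langle z,e\rangle\ge0$, the minimum-norm solution is $z$.

The vector $-z$ makes the angle $\pi-\theta-\psi\in(0,\pi/2)$ with the nearest generator of the cone. Therefore $p=P_C0$ satisfies
$$\langle p-z,e\rangle=\|z\|\cos\psi\cos(\pi-\theta-\psi)=\tfrac12\|z\|\bigl(\cos(\pi-\theta-2\psi)-\cos\theta\bigr).$$
As $\psi$ runs through its interval, this takes every value in $(0,\frac12\|z\|(1-\cos\theta)]$. Choose $\psi$ so that the value is $r$. Then $P_\Omega p=s$.

For $m=2$, work in the plane and let $U$ be the reflection in $L$. Then $A$ is the gradient of $\operatorname{dist}(\cdot,L)^2/(2\alpha)$. ∎

We next remove all regularity from the weights. The vectors $P_\Omega v_k$ need not converge any longer, but the same region confines them.

**Theorem 3.3.** *Let $0<\lambda\le2\alpha$, $\beta_k\to0$, and $\sum\beta_k=\infty$. Assume that the sequence $\{v_k\}$ of Algorithm 1.3 is relatively compact, as it is when $\dim H<\infty$. Then*
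$$\operatorname{dist}\bigl(P_\Omega v_k,\Gamma(z)\bigr)\to0.$$
*In particular,*
$$\limsup_k\|P_\Omega v_k\|\le\frac2{\sqrt3}\|z\|,\qquad\limsup_k\|P_\Omega v_k-z\|\le\frac12\|z\|.$$
*The solutions $P_\Omega v_k$ are recovered by averaging, in the sense that*
$$\lim_{\ell\to\infty}\limsup_{k\to\infty}\Bigl\|\frac1\ell\sum_{i=0}^{\ell-1}v_{k+i}-P_\Omega v_k\Bigr\|=0.\tag{3.1}$$

*Proof.* Let $\Lambda$ be the compact set of strong cluster points of $\{v_k\}$. By (2.2), $T(\Lambda)\subset\Lambda$. If $v_{k_i}\to w$, then $T$ maps any cluster point of $\{v_{k_i-1}\}$ to $w$. Thus $T(\Lambda)=\Lambda$.

Apply (iv) to $\Lambda\cup\{y\}$ for each $y\in\Omega$. This shows that $T$ is an isometry on $\Lambda\cup\Omega$. By Lemma 2.2, $K=\overline{\operatorname{conv}}(\Lambda\cup\Omega)$ is a core. Relative compactness gives $\operatorname{dist}(v_k,K)\to0$.

Start (2.4) at $w_0=z\in W$. If $w_k\in W$, then $w_{k+1}$ is a convex combination of $Tw_k\in W$ and $b_k\in B\subset W$. Hence
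$$P_\Omega w_k\in\Gamma(z)\qquad\text{for every }k.\tag{3.2}$$
Taking $y=P_Kv_{k+1}$ in (2.5) and using $\|b_k\|\le\|z\|$, we obtain
$$\langle b_k,w_{k+1}-v_{k+1}\rangle\le\|z\|\operatorname{dist}(v_{k+1},K)\to0.$$
Now (2.6) and Lemma 2.1 give $v_k-w_k\to0$. With (3.2) and (1.1), this proves the first assertions.

For $w\in\Lambda$, the means $M_\ell w$ lie in the compact set $\overline{\operatorname{conv}}\,\Lambda$, and
$$TM_\ell w-M_\ell w=(T^\ell w-w)/\ell\to0.$$
Their cluster points are therefore solutions, and by (2.3) each of them equals $P_\Omega w$. So $M_\ell\to P_\Omega$ pointwise on $\Lambda$. The convergence is uniform there, since all these mappings are nonexpansive. By (2.2), the upper limit in (3.1) is at most $\max_{w\in\Lambda}\|M_\ell w-P_\Omega w\|$, which proves (3.1). ∎

Either (C3) or compactness thus gives the factor $2/\sqrt3=\sqrt{300}/15$ for Algorithm 1.1. One cannot dispense with both.

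**Theorem 3.4.** *There are a separable Hilbert space $H$, an $\alpha$-inverse-strongly monotone mapping $A$ on $C=H$ with $z\ne0$, and weights $\alpha_n\in(0,1)$ satisfying (C1) and (C2), with the following property. For $\lambda=2\alpha$ and every starting point, Algorithm 1.1 satisfies*
$$\limsup_n\|P_\Omega y_n\|\ge\frac{\sqrt{321}}{15}\|z\|.$$

*Proof.* We translate the origin of Algorithm 1.1 to a point $o$. It then suffices to construct a nonexpansive $S:H\to H$ and weights such that $\operatorname{dist}(o,\operatorname{Fix}S)=15$ and the iteration
$$y_n=\alpha_no+(1-\alpha_n)S^2y_{n-1}\tag{3.3}$$
satisfies $\limsup\|P_{\operatorname{Fix}S}\,y_n-o\|\ge\sqrt{321}$. We allow zero weights and take $y_0=0$ until the last step.

*Step 1. Cones and target points.* Let $\omega_3,\omega_4,\dots$ be the coordinates of a countable product of copies of $\{0,1\}$, with the fair product measure. Let
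$$H=\mathbb R\oplus L^2_{\mathbb C}\oplus\ell^2,$$
regarded as a real space with points $(u,g,t)$. Put $\chi_j=\sqrt2(1-\omega_j)$, so that $\mathbb E\chi_j^2=1$ and $\mathbb E\chi_j\chi_{j'}=1/2$ for $j\ne j'$. With $\epsilon_j$ the unit vectors of $\ell^2$, the formula
$$[u,r,\tau]_j=(u,r\chi_j,\tau\epsilon_j)$$
embeds $\mathbb R^3$ isometrically in $H$. Take $o=(-5,10\sqrt2\cdot\mathbf 1,0)$, whose norm is $15$.

For $j\ge3$, write $\phi_l=l\pi/j$ and $\rho_l=\cos^l(\pi/j)$. Define closed convex cones
$$D_0=\{\|g\|\le2u\},$$
$$D_{j,l}=\bigl\{(\mathbb E[\chi_j|g|]-u)\sin\phi_l\le\sqrt2\,t_j\cos\phi_l\bigr\}\qquad(1\le l\le j).$$
All of them contain the ray $R=\{(u,0,0):u\ge0\}$. For $0\le l\le j$, define
$$a_{j,l}=\Bigl[\tfrac92-\tfrac32\rho_l\cos\phi_l,\ \ \tfrac92+\tfrac32\rho_l\cos\phi_l,\ \ \tfrac3{\sqrt2}\rho_l\sin\phi_l\Bigr]_j.$$
These points have three properties.

(a) *$a_{j,l}$ belongs to $D_0$ and to every $D_{j',l'}$ with $j'\ne j$.* Indeed, $a_{j,l}=[u,r,\tau]_j$ with $0\le r\le6\le2u$, and $\mathbb E[\chi_{j'}|r\chi_j|]=r/2\le u$.

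(b) *$a_{j,l}\in D_{j,l'}$ for $1\le l'\le l$.* The right side of the defining inequality exceeds the left side by $3\rho_l\sin(\phi_l-\phi_{l'})\ge0$.

(c) *$P_{D_{j,l}}a_{j,l-1}=a_{j,l}$.* To see this, let $N=2^{-1/2}[-\sin\phi_l,\ \sin\phi_l,\ -\sqrt2\cos\phi_l]_j$. Then $\langle N,x\rangle\le0$ on $D_{j,l}$, $\langle N,a_{j,l}\rangle=0$, and
$$a_{j,l-1}-a_{j,l}=\tfrac3{\sqrt2}\,\rho_{l-1}\sin(\pi/j)\,N.$$
The claim follows from (b) and (i).

*Step 2. A class of mappings.* A *turn* is a mapping $U(u,g,t)=(u,\zeta g,t)$, where $\zeta$ is measurable and $|\zeta|=1$. Turns preserve each of the cones and hence commute with the projections onto them.

We use mappings $UG$, where $U$ is a turn and $G=P_{D_0}F_1\cdots F_k$. Each $F_\mu$ has the form $(1-\delta_\mu)I+\delta_\mu P_D$ for one of the cones $D$, with $\delta_\mu>0$ and $\sum\delta_\mu\le1$. These mappings are nonexpansive and fix $R$.

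For $0<\delta\le1$ and $F=(1-\delta)I+\delta P_D$,
$$\|x\|^2-\|Fx\|^2=\delta(2-\delta)\|x-P_Dx\|^2\ge\delta^{-1}\|x-Fx\|^2.$$
Summing over the factors, including $P_{D_0}$, and using the Cauchy–Schwarz inequality gives
$$\|x-Gx\|^2\le2\bigl(\|x\|^2-\|Gx\|^2\bigr).$$
This also holds for pointwise limits of such products. A periodic point of $UG$ satisfies $\|Gx\|=\|x\|$ and is therefore fixed by $G$. Thus, for these products and their limits,
$$\operatorname{Fix}(UG)^k=\operatorname{Fix}G\cap\operatorname{Fix}U^k\subset D_0\cap\operatorname{Fix}U^k\qquad(k\ge1).\tag{3.4}$$

*Step 3. The induction.* Number the pairs $(j,l)$, with $j\ge3$ and $0\le l\le j$, lexicographically by $\nu=1,2,\dots$. Begin with $S_0=P_{D_0}$ and $n_0=0$.

At stage $\nu$ we set $S_\nu=S_{\nu-1}Q_\nu$, where $Q_\nu$ is a turn or a relaxed projection satisfying
$$\|Q_\nu x-x\|\le\eta_\nu\|x\|,\qquad\eta_\nu\le\frac{2^{-\nu}}{30(n_{\nu-1}+1)}.\tag{3.5}$$
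We then choose $n_\nu>n_{\nu-1}$ and the weights $\alpha_n$ for $n_{\nu-1}<n\le n_\nu$. Each $S_\nu$ has the form $UG$ of Step 2.

Let $y_n^\nu$ be generated by (3.3) with $S_\nu$ in place of $S$. These sequences stay in the ball $\|x\|\le15$, so (3.5) gives
$$\|y_n^\nu-y_n^{\nu-1}\|\le2^{-\nu}\qquad(n\le n_{\nu-1}).\tag{3.6}$$
Write $E_\nu=\|y_{n_\nu}^\nu-a_{j,l}\|$.

Suppose first that $l=0$. Choose a positive integer $q_j$ that is an even multiple of each earlier $q_{j'}$ and is so large that $\eta_\nu=\pi/(2q_j)$ satisfies (3.5). Let $Q_\nu$ be the turn with $\zeta=\exp(\mathrm i\pi\omega_j/(2q_j))$. Writing $S_\nu=UG$, we see that $U^{2q_j}$ multiplies $g$ by $(-1)^{\omega_j}$.

The projection of $o$ onto $\operatorname{Fix}U^{2q_j}$ is $[-5,10,0]_j$. Its projection onto $D_0\cap\operatorname{Fix}U^{2q_j}$ is therefore $[3,6,0]_j=a_{j,0}$. By (a), this point is fixed by $G$. By (3.4), it is the projection of $o$ onto $\operatorname{Fix}S_\nu^{2q_j}$.

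Use the weight $1/(k+\nu)$ at the times $n_{\nu-1}+kq_j$, $k\ge1$, and weight zero at the other times. Along these times, $y_n^\nu$ is Halpern's iteration for $S_\nu^{2q_j}$. It converges to $a_{j,0}$ by Theorem 3.1 with $m=1$. Stop at a time $n_\nu$ at which $E_\nu\le2^{-\nu}$ and the weights of this stage have sum at least $1$.

Suppose next that $l\ge1$. Take $Q_\nu=(1-\eta_\nu)I+\eta_\nu P_{D_{j,l}}$, with $\eta_\nu>0$ as in (3.5), and use zero weights. By (a) and (b), the segment $[a_{j,l-1},a_{j,l}]$ lies in every cone used earlier. By (c), all its points project onto $a_{j,l}$ in $D_{j,l}$. Since $U^{4q_j}=I$, for every multiple $k$ of $2q_j$ we have
$$S_\nu^{2k}a_{j,l-1}=a_{j,l}+(1-\eta_\nu)^{2k}(a_{j,l-1}-a_{j,l}).$$
Choose such a $k>0$ for which the last term has norm at most $2^{-\nu}$, and put $n_\nu=n_{\nu-1}+k$. Nonexpansiveness and (3.6) give
$$E_\nu\le E_{\nu-1}+2^{1-\nu}.$$

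Combining the two cases, we conclude that $E_\nu\to0$.

*Step 4. The limit.* By (3.5), $S_\nu$ converges uniformly on bounded sets to a nonexpansive mapping $S=UG$. Its turn has
$$\zeta=\exp\Bigl(\mathrm i\pi\sum_j\omega_j/(2q_j)\Bigr).$$
The angle lies in $(0,1/30]$ almost everywhere, so $\zeta\ne1$ almost everywhere. By (3.4),
$$R\subset\operatorname{Fix}S\subset\{(u,0,t):u\ge0\}.$$
Consequently $P_{\operatorname{Fix}S}\,o=0$, and
$$P_{\operatorname{Fix}S}\,a_{j,j}=\Bigl(\tfrac92+\tfrac32\cos^j(\pi/j),\,0,\,0\Bigr)\longrightarrow(6,0,0).$$
The distance from this limit to $o$ is $\sqrt{121+200}=\sqrt{321}$.

By (3.6), the sequence (3.3) for $S$ satisfies $\|y_{n_\nu}-y_{n_\nu}^\nu\|\le2^{-\nu}$. Hence $y_{n_\nu}-a_{j,j}\to0$ along the stages $(j,j)$, which gives the required upper limit. Conditions (C1) and (C2) hold by construction.

Finally, replace each zero weight $\alpha_n$ by $2^{-n-1}$, and allow any starting point. If $\alpha_n'$ denotes the new weights, the distance $d_n$ between the old and new sequences satisfies
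$$d_n\le(1-\alpha_n')d_{n-1}+30\cdot2^{-n}.$$
It tends to zero by Lemma 2.1, so the upper limit is unchanged. ∎

**Remark 3.5.** For $\lambda<2\alpha$, the mapping $T$ is averaged and $\operatorname{Fix}T^m=\Omega$, so Theorem 3.1 with $m=2$ reduces to the theorem of [1]. At $\lambda=2\alpha$, convergence of $P_\Omega v_k$ cannot be added to Theorem 3.3. In Example 1.2, alternate sufficiently long stretches of the schemes with $m=1$ and $m=2$, with weights tending to zero. Both endpoints of $\Omega$ then become cluster points of $P_\Omega v_k$.

**Remark 3.6.** Let $F$ be a nonexpansive mapping of $\mathbb R^d$ with a fixed point, and consider Halpern's iteration $x_{k+1}=\beta_ko+(1-\beta_k)Fx_k$. Under only $\beta_k\to0$ and $\sum\beta_k=\infty$, Theorem 3.3 gives
$$\limsup_k\|P_{\operatorname{Fix}F}\,x_k-o\|\le\frac2{\sqrt3}\operatorname{dist}(o,\operatorname{Fix}F).$$
The constant is sharp for every $d\ge2$: take $o=0$ and $F=UP_C$ in the planar case of Theorem 3.2. By Theorem 3.4, the inequality is false in general Hilbert spaces. There the best constant lies between $\sqrt{321}/15\approx1.194$ and the value $2$ given by (2.1). We have not determined it.
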